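\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Statistical Error Rate of Compressed Byzantine-Robust Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh, Maity, Kadhe, Mazumdar and Ramchandran established a statistical error rate for distributed gradient descent in which the workers compress their gradients and the central machine discards the messages of largest norm. We give a short, self-contained proof of their main theorem. Its core is one deterministic count: up to a change of step size, compression and thresholding together move the average of the honest gradients by at most a fixed fraction of the largest honest norm. The count covers restricted and arbitrary adversaries at once, and it separates the Byzantine analysis from the statistics. It gives a larger range of the compression factor, which is sharp for restricted adversaries. It also gives a corrected guarantee for the algorithm with error feedback.
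\end{abstract}

\section{Introduction}

A model trained across many machines must cope with limited bandwidth and with machines that report false values. Ghosh et al.~\cite{ghosh} address both problems with a simple algorithm. Each of $m$ workers holds $n$ samples and compresses its $d$-dimensional gradient with a $\delta$-approximate compressor. An $\alpha$ fraction of the workers is Byzantine. The central machine drops the $\beta\ge\alpha$ fraction with the largest norms and averages the rest. The main result of \cite{ghosh}, stated there as Theorems 1 and 2 for two models of the adversary, concerns a smooth non-convex population loss $F$. For $\beta$ of order $\alpha$, and under a trade-off between $\delta$ and $\alpha$, the algorithm reaches a point where $\|\nabla F\|^2$ is
\begin{equation}\label{eq:rate}
\tilde{\mathcal O}\left(d^2\left[\frac{\alpha^2}{n}+\frac{1-\delta}{n}+\frac1{mn}\right]\right).
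\end{equation}

The original proof centers the workers' vectors at $\nabla F$, which entangles the errors due to compression, trimming and sampling. The deviation is cut into five pieces for one adversary and, separately, into three pieces for the other. Concentration bounds are applied to every piece, and the results are recombined by Young's inequality.

Our idea is to leave the vectors uncentered, and to divide their sum by the number of \emph{honest} workers instead of the number of \emph{kept} workers. The second change only rescales the step size. Let $\cM$ and $\cU$ be the sets of honest and kept workers, $x_i$ the honest gradients, and $q_i$ the received vectors. Adding up the contribution of each worker gives
\begin{equation}\label{eq:key}
\Big\|\frac1{|\cM|}\sum_{i\in\cU}q_i-\frac1{|\cM|}\sum_{i\in\cM}x_i\Big\|\le\rho\max_{i\in\cM}\|x_i\|,
\qquad
\rho=\frac{(1-\beta)\sqrt{1-\delta}+\alpha+\beta}{1-\alpha}.
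\end{equation}
The rate \eqref{eq:rate} can be read off this inequality. The honest average has the sampling error of about $mn$ points. The maximum has the sampling error of $n$ points, but it is multiplied by $\rho$.

\vspace{2mm}
{\bf Our Contributions:} We prove Theorems 1 and 2 of \cite{ghosh} by one argument, in which \eqref{eq:key} replaces both deviation lemmas of that paper. The other ingredients are a standard covering bound and a standard descent step, and we prove both. The argument needs only $\rho<1$, which is weaker than either of the original conditions on $\delta$.

Two statements in \cite{ghosh} need correction. First, a lower-order term is missing from the definition of the error. We restore it; this affects only constants whenever $\beta>0$ (Remark~\ref{rem:printed}). Second, the additional theorem on error feedback fails for small $\delta$, and we derive a corrected version from \eqref{eq:key}. We give a counterexample in each case.

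\vspace{2mm}
{\bf Organization:} Sections~\ref{sec:setup}--\ref{sec:algo} recall the model, the compressors and the algorithm. Section~\ref{sec:main} states the main results, and Section~\ref{sec:ef} treats error feedback. The entire proof of the main theorem is in Appendix~\ref{app:main}.

\subsection{Related Work}

\paragraph{Gradient Compression} Approximate compressors, and the auxiliary sequence used to analyze error feedback, come from \cite{stich,karimireddy}. Our descent step is the one that Ajalloeian and Stich \cite{ajalloeian} use for gradients with a relative and an additive error.

\paragraph{Byzantine Robust Optimization} The covering argument follows \cite{chen,yin,ghosh}. The observation that a kept Byzantine vector is no longer than some honest vector is used by Gupta and Vaidya \cite{gupta}, in \cite{ghosh}, and in work on comparative gradient elimination \cite{liu}. Uncentered norm bounds appear in \cite{gupta} without compression, and in the error-feedback analysis of \cite{ghosh}. The classification of workers as honest or Byzantine, and as kept or discarded, is also in \cite{ghosh}. What we add is the joint count \eqref{eq:key}, with its normalization, and the observation that it suffices for the full rate.

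The closest short analysis we know is that of Zhou et al.~\cite{zhou}. Their Theorem 1 bounds the distance from the thresholded mean to any vector $S$ by $\frac{2\alpha}{1-\beta}\|S\|+\max_{i\in\cM}\|q_i-S\|$, and they identify the breakdown point $1/3$. Applied to compressed messages, their bound also leads to the condition $\rho<1$. However, its maximum has coefficient one. The resulting error is of order $d^2/n$ whatever $\alpha$, $\delta$ and $m$ are, so it does not give \eqref{eq:rate}. Gaucher et al.~\cite{gaucher} reduce Byzantine optimization to inexact gradient descent for a general class of aggregators. These aggregators must return the honest vector when all honest inputs agree, and norm thresholding does not do so \cite[Appendix C.9]{farhadkhani}.

\paragraph{Notation} All norms are Euclidean, and $B(w,r)$ is the closed ball with center $w$ and radius $r$. The symbol $\tilde{\mathcal O}$ hides constants and logarithms.

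\section{Problem Formulation}\label{sec:setup}

The parameter space $\cW\subset\real^d$ is convex and compact, with diameter $D$. For a loss $f$ and a data distribution $\mathcal D$, let $F(w)=\E_{z\sim\mathcal D}f(w,z)$. Let $w^*$ minimize $F$ over $\cW$, let $w_0\in\cW$ be the initial point, and put $\Delta_F=F(w_0)-F(w^*)$.

Worker $i$ has the local loss $F_i(w)=\frac1n\sum_{j=1}^nf(w,z^{i,j})$, where all the $z^{i,j}$ are independent samples from $\mathcal D$. A fixed set $\cM$ of $(1-\alpha)m$ workers is honest. The others are Byzantine; they may collude and may see all the data. Throughout, $0\le\alpha\le\beta<1/2$, and $\alpha m$ and $\beta m$ are integers.

\begin{definition}
A centered random variable $Y$ is $v$-sub-exponential if $\E e^{\lambda Y}\le e^{\lambda^2v^2/2}$ whenever $|\lambda|\le1/v$.
\end{definition}

\begin{definition}
$F$ is $L_F$-smooth if $F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac{L_F}2\|w'-w\|^2$ for all $w,w'\in\cW$.
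\end{definition}

\section{Compression at Worker Machines}\label{sec:comp}

Let $\delta\in(0,1]$, and write $s=\sqrt{1-\delta}$.

\begin{definition}
A map $\cQ:\real^d\to\real^d$ is a $\delta$-approximate compressor if $\|\cQ(x)-x\|\le s\|x\|$ for all $x$.
\end{definition}

In particular, $\|\cQ(x)\|\le(1+s)\|x\|$. As in \cite{ghosh}, the compressor is deterministic.

\section{Robust Compressed Gradient Descent}\label{sec:algo}

\noindent{\bf Algorithm 1} (\cite{ghosh}). Given a step size $\gamma>0$, repeat for $t=0,\dots,T-1$:
\begin{enumerate}
\item Each honest worker sends $q_i=\cQ(x_i)$, where $x_i=\nabla F_i(w_t)$.
\item \emph{Option I (restricted adversary).} Each Byzantine worker chooses any input $x_i$ and sends $q_i=\cQ(x_i)$. Every message comes with the score $\|x_i\|$.

\emph{Option II (arbitrary adversary).} Each Byzantine worker sends any vector $q_i$. The central machine gives every message the score $\|q_i\|$.
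\item The central machine keeps a set $\cU_t$ of $(1-\beta)m$ workers with the smallest scores, breaking ties arbitrarily, and sets
\[
w_{t+1}=w_t-\frac{\gamma}{|\cU_t|}\sum_{i\in\cU_t}q_i .
\]
\end{enumerate}

\section{Distributed Learning with Restricted and Arbitrary Adversaries}\label{sec:main}

\subsection{Main Results}

We use the assumptions of \cite{ghosh}.

\begin{assumption}\label{as:smooth}
For each $z$ and each coordinate $k$, the function $\partial_kf(\cdot,z)$ is $L_k$-Lipschitz; put $\widehat L=(\sum_kL_k^2)^{1/2}$. Moreover, $F$ is $L_F$-smooth, and $\|\nabla F\|\le M$ on $\cW$.
\end{assumption}

\begin{assumption}\label{as:tail}
For each $w\in\cW$ and each $k$, the variable $\partial_kf(w,z)-\partial_kF(w)$ is $v$-sub-exponential.
\end{assumption}

The sampling error of $N$ points is measured by
\[
\phi(N)=v\sqrt d\,\max\{u_N,\sqrt{u_N}\}+\frac1N,
\qquad u_N=\frac dN\log(1+2ND\widehat Ld).
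\]
With $\rho$ as in \eqref{eq:key}, define
\begin{gather*}
\epsilon_1=\phi(n),\qquad \epsilon_2=\phi((1-\alpha)mn),\qquad \zeta=3(\rho\epsilon_1+\epsilon_2),\\
p=\frac{2(1-\alpha)md}{(1+n\widehat LD)^d}+\frac{2d}{(1+(1-\alpha)mn\widehat LD)^d}.
\end{gather*}

\begin{theorem}\label{thm:general}
Let Assumptions \ref{as:smooth} and \ref{as:tail} hold. Suppose that $\rho<1$, $\gamma\le1/(2L_F)$, $T\ge1$, and $\cW\supseteq B(w_0,2\gamma T(2M+\zeta))$. With probability at least $1-p$, under either option and against every adversary, the iterates of Algorithm 1 stay in $\cW$ and
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla F(w_t)\|^2\le\frac{2\Delta_F}{(1-\rho)\gamma T}+\frac{\zeta^2}{(1-\rho)^2}.
\]
\end{theorem}

The main theorem of \cite{ghosh} is a special case. It is phrased in terms of a constant $\lambda_0>0$ and the quantity
\[
\epsilon=2\Big(1+\frac1{\lambda_0}\Big)\left[\Big(\frac{1-\alpha}{1-\beta}\Big)^2\epsilon_2^2+\Big(\frac{s+\alpha+\beta}{1-\beta}\Big)^2\epsilon_1^2\right].
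\]
We allow any target error $\bar\epsilon\ge\epsilon/4$, so that one statement covers both of its versions.

\begin{theorem}[{\cite[Theorems 1 and 2]{ghosh}}]\label{thm:main}
Fix positive constants $\lambda_0,c',C_3$ and $c\le\min\{1/2,\,c'/(12C_3)\}$, and let $\bar\epsilon\ge\epsilon/4$. Let Assumptions \ref{as:smooth} and \ref{as:tail} hold, let $\cW\supseteq B\big(w_0,\,c'(M+\sqrt{\bar\epsilon})\Delta_F/\bar\epsilon\big)$, and suppose that
\begin{equation}\label{eq:cond}
\delta>1-\frac{(1-\beta)^2}{1+\lambda_0}+4\alpha-9\alpha^2+4\alpha^3 .
\end{equation}
Run Algorithm 1, under either option, with $\gamma=c/L_F$ for $T=C_3L_F\Delta_F/\bar\epsilon$ iterations. Then, with probability at least $1-p$,
\[
\min_{0\le t\le T}\|\nabla F(w_t)\|^2\le C\bar\epsilon,
\]
where $C$ depends only on $\lambda_0$ and $cC_3$.
\end{theorem}

As in \cite{ghosh}, $T$ is understood to be a positive integer, with rounding absorbed in $C_3$.

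\begin{remark}[The statements in \cite{ghosh}]\label{rem:printed}
Theorem 1 of \cite{ghosh} is Option I with $\bar\epsilon=\epsilon$. Theorem 2 of \cite{ghosh} is Option II with the larger error obtained by replacing $s$ with $(1+\beta)s$ in $\epsilon$. Its hypothesis
\[
\delta>1-\frac{(1-\beta)^2}{(1+\beta)^2(1+\lambda_0)}+4\alpha-8\alpha^2+4\alpha^3
\]
implies \eqref{eq:cond}. The balls assumed there have a factor larger than one in front of $M$, so they contain ours.

In \cite{ghosh}, the term $1/N$ of $\phi$ is printed in $\epsilon_1$ but not in $\epsilon_2$. If $\beta>0$, then $1/(mn)\le\beta\epsilon_1$, so the printed error is at least $\epsilon/4$ and Theorem~\ref{thm:main} applies to it directly. The same holds for $\beta=0$ once $mn$ is large enough that the omitted term is at most the rest of $\epsilon_2$. Without such a proviso, the printed statement with universal constants is false at $\beta=0$ (Appendix~\ref{app:ex}).
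\end{remark}

\begin{remark}[Range of $\delta$]
The condition $\rho<1$ reads
\[
\sqrt{1-\delta}+\frac{2\alpha}{1-\beta}<1 .
\]
The argument of \cite{ghosh} for Option I needs the stronger condition $(s+2\alpha)/(1-\beta)<1$. That condition does not quite follow from \eqref{eq:cond}: take $\alpha=\beta=0.1$, $\delta=0.505$ and $\lambda_0$ small. Our proof covers the whole stated range.
\end{remark}

\begin{remark}[Sharpness]
Under Option I, the threshold for $\rho$ cannot be raised above $1$. Let $d=1$, $f(w,z)=\sin w$, $w_0=0$ and $\cQ(x)=x-s|x|$. Byzantine workers with input $-\theta$, where $0\le\theta<1$, are all kept. The kept messages then sum to $m[(1-\alpha-\beta)(1-s)-\alpha\theta(1+s)]$. This expression is positive at $\theta=0$ and equals $m(1-\alpha)(1-\rho)$ at $\theta=1$. So if $\rho>1$, some $\theta<1$ holds the algorithm at $w_0$, where $F'=1$.
\end{remark}

\section{Byzantine Robust Distributed Learning with Error Feedback}\label{sec:ef}

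\noindent{\bf Algorithm 2} (\cite{ghosh}). Each honest worker starts from $e_i(0)=0$. In round $t$ it sends $q_i$ and updates its memory by
\[
q_i=\cQ\big(\gamma\nabla F_i(w_t)+e_i(t)\big),\qquad e_i(t+1)=\gamma\nabla F_i(w_t)+e_i(t)-q_i .
\]
Byzantine messages are arbitrary. The central machine chooses $\cU_t$ as in Option II and sets $w_{t+1}=w_t-|\cU_t|^{-1}\sum_{i\in\cU_t}q_i$. This is the update analyzed in \cite{ghosh}; the pseudocode there has a second factor $\gamma$.

\subsection{Main Results}

\begin{assumption}\label{as:ef}
$\nabla F$ is $L_F$-Lipschitz on $\cW$, and $\|\nabla F_i(w_t)\|\le\sigma$ for all $i\in\cM$ and all $t$.
\end{assumption}

Both properties are also used in \cite{ghosh}. Put
\[
\rho_0=\frac{\alpha+\beta}{1-\alpha},\qquad \omega=\frac{s\sigma}{1-s},\qquad \zeta_0=3(\rho_0\epsilon_1+\epsilon_2)+2\rho_0\omega .
\]

\begin{theorem}\label{thm:ef}
Let Assumptions \ref{as:smooth}--\ref{as:ef} hold. Suppose that $\rho_0<1$, $\gamma\le1/(2L_F)$, $T\ge1$, and $\cW\supseteq B(w_0,2\gamma T(2M+\zeta_0+\omega))$. With probability at least $1-p$, Algorithm 2 satisfies
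\[
\frac1T\sum_{t=0}^{T-1}\|\nabla F(w_t)\|^2\le\frac{4\Delta_F}{(1-\rho_0)\gamma T}+\frac{3(\zeta_0+4\gamma L_F\omega)^2}{(1-\rho_0)^2}.
\]
\end{theorem}

\begin{remark}
The condition on $(\alpha,\beta,\delta)$ in \cite[Theorem 3]{ghosh} implies $\rho_0<1/2$. Also, $\omega^2\le4(1-\delta)\sigma^2/\delta^2$. So for $\delta$ bounded away from zero we recover that theorem, up to constant factors in the bound and in the radius. We do not recover it for small $\delta$, because it has $(1-\delta)\sigma^2/\delta$ in place of $\omega^2$. Appendix~\ref{app:ex} shows that this stronger form is false.
\end{remark}

\section{Conclusion and Future Work}

Measured against the largest honest gradient, compression and norm thresholding amount to a single relative error $\rho$. The rate of \cite{ghosh} then follows from ordinary inexact gradient descent. We have not tried to improve the dependence on $d$, and we have shown that the threshold $\rho=1$ is sharp only under Option I.

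\appendices

\section{Analysis of Algorithm 1}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:general}}

We use one deterministic lemma and one probabilistic lemma. Their proofs follow that of the theorem.

\begin{lemma}\label{lem:count}
Under either option, and for any honest inputs $(x_i)_{i\in\cM}$, the kept set $\cU$ satisfies \eqref{eq:key}.
\end{lemma}

\begin{lemma}\label{lem:net}
Let $z_1,\dots,z_N$ be independent samples from $\mathcal D$. With probability at least $1-2d(1+N\widehat LD)^{-d}$,
\[
\sup_{w\in\cW}\Big\|\frac1N\sum_{j=1}^N\nabla f(w,z_j)-\nabla F(w)\Big\|\le3\phi(N).
\]
\end{lemma}

Apply Lemma~\ref{lem:net} to the sample of each honest worker and to the pooled honest sample. With probability at least $1-p$, everywhere on $\cW$, each honest gradient is within $3\epsilon_1$ of $\nabla F$ and their average is within $3\epsilon_2$ of $\nabla F$. We work on this event.

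Put $G_t=\nabla F(w_t)$, and write the update as
\[
w_{t+1}=w_t-\eta h_t,\qquad h_t=\frac1{|\cM|}\sum_{i\in\cU_t}q_i,\qquad \eta=\frac{1-\alpha}{1-\beta}\,\gamma\in[\gamma,2\gamma].
\]
Whenever $w_t\in\cW$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:oracle}
\|h_t-G_t\|\le\rho(\|G_t\|+3\epsilon_1)+3\epsilon_2=\rho\|G_t\|+\zeta .
\end{equation}
A step from a point of $\cW$ therefore has length at most $2\gamma(2M+\zeta)$. By induction, $w_0,\dots,w_T$ all lie in $\cW$.

Smoothness and $\eta L_F\le1$ give
\[
F(w_{t+1})-F(w_t)\le-\eta\langle G_t,h_t\rangle+\frac\eta2\|h_t\|^2=\frac\eta2\big(\|h_t-G_t\|^2-\|G_t\|^2\big).
\]
By \eqref{eq:oracle} and convexity of the square, $\|h_t-G_t\|^2\le\rho\|G_t\|^2+\zeta^2/(1-\rho)$. Hence
\begin{equation}\label{eq:descent}
(1-\rho)\|G_t\|^2\le\frac2\eta\big(F(w_t)-F(w_{t+1})\big)+\frac{\zeta^2}{1-\rho}.
\end{equation}
Average over $t<T$, and use $F(w_T)\ge F(w^*)$ and $\eta\ge\gamma$. \qed

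\subsection{Proof of Lemma~\ref{lem:count}}

Let $R=\max_{i\in\cM}\|x_i\|$. If a Byzantine worker $i$ is kept, then some honest worker is discarded, because $|\cU|\le|\cM|$. Comparing their scores gives $\|x_i\|\le R$ under Option I, and $\|q_i\|\le(1+s)R$ under Option II. In both cases $\|q_i\|\le sR+R$.

The contributions to $\sum_{i\in\cU}q_i-\sum_{i\in\cM}x_i$ are therefore as follows.
\begin{center}
\begin{tabular}{lcc}
worker & contribution & norm at most\\ \hline
honest, kept & $q_i-x_i$ & $sR$\\
Byzantine, kept & $q_i$ & $sR+R$\\
honest, discarded & $-x_i$ & $R$
\end{tabular}
\end{center}
There are $(1-\beta)m$ kept workers, $\alpha m$ Byzantine workers and $\beta m$ discarded workers. So the total is at most $((1-\beta)s+\alpha+\beta)mR=\rho|\cM|R$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

Write $u=u_N$ and $a=3v\max\{u,\sqrt u\}$. A maximal $1/(N\widehat L)$-separated subset of $\cW$ is a net of that radius. By comparing volumes, it has at most $(1+2N\widehat LD)^d\le e^{Nu}$ points.

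Take $\lambda=\min\{1,\sqrt u\}/v$, so that $\lambda a=3u$ and $\lambda^2v^2\le u$. By the Chernoff bound, a given coordinate of the error at a given point exceeds $a$ in absolute value with probability at most
\[
2e^{-N(\lambda a-\lambda^2v^2/2)}\le2e^{-2Nu}.
\]
So the error has norm at most $a\sqrt d$ on the whole net, except with probability $2de^{-Nu}\le2d(1+N\widehat LD)^{-d}$. The error is $2\widehat L$-Lipschitz in $w$, so its norm on $\cW$ is then at most $a\sqrt d+2/N\le3\phi(N)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to match the parameters of \cite{ghosh} with those of Theorem~\ref{thm:general}. Put
\[
\mu=\frac{\lambda_0}{1+\lambda_0},\qquad b=1-\beta,\qquad y=b-2\alpha,\qquad P=b^2-4\alpha+9\alpha^2-4\alpha^3 .
\]
Condition \eqref{eq:cond} says that $s^2<P-\mu b^2$. In particular $0<P\le(1-2\alpha)(1-4\alpha+2\alpha^2)$, where we used $b\le1-\alpha$. This forces $\alpha<1/3$. Then $b^2>4\alpha-9\alpha^2+4\alpha^3\ge4\alpha^2$, so $y>0$. Since $\beta\ge\alpha$,
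\[
(1+\alpha)y^2-P=\alpha(1-9\alpha+8\alpha^2+2\beta+4\alpha\beta+\beta^2)\ge\alpha(1-7\alpha+13\alpha^2)\ge0 .
\]
As $b^2(1+\alpha)\le1$, we obtain $b^2s^2<y^2-\mu b^4$. Therefore
\[
1-\rho=\frac{y-bs}{1-\alpha}\ge\frac{\mu b^4}{y+bs}\ge\frac{\mu b^3}{2}\ge\frac\mu{16}.
\]

Next, $\rho\le(s+\alpha+\beta)/(1-\beta)$ gives $\zeta^2\le18(\rho^2\epsilon_1^2+\epsilon_2^2)\le9\epsilon\le36\bar\epsilon$. Since $\gamma T=cC_3\Delta_F/\bar\epsilon$ and $12cC_3\le c'$, the ball required by Theorem~\ref{thm:general} lies in $\cW$. That theorem gives the claim with $C=32/(\mu cC_3)+(96/\mu)^2$. \qed

\section{Proof of Theorem~\ref{thm:ef}}

We keep the event and the step size $\eta$ from the proof of Theorem~\ref{thm:general}. Since $\|e_i(t+1)\|\le s(\gamma\sigma+\|e_i(t)\|)$, induction gives $\|e_i(t)\|\le\gamma\omega$. Thus each honest message has norm at most $\gamma(\|\nabla F_i(w_t)\|+2\omega)$.

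Let $\tilde w_t=w_t-\frac1{(1-\beta)m}\sum_{i\in\cM}e_i(t)$. Then $\tilde w_0=w_0$, $\|\tilde w_t-w_t\|\le2\gamma\omega$, and $\tilde w_{t+1}=\tilde w_t-\eta h_t$, where now
\[
h_t=\frac1{|\cM|}\sum_{i\in\cM}\nabla F_i(w_t)+\frac1{\gamma|\cM|}\Big(\sum_{i\in\cU_t}q_i-\sum_{i\in\cM}q_i\Big).
\]
Apply Lemma~\ref{lem:count} with the identity compressor, taking the honest messages as the inputs. Whenever $w_t\in\cW$, it gives
\[
\|h_t-\nabla F(w_t)\|\le\rho_0\|\nabla F(w_t)\|+\zeta_0 .
\]
By induction, $\|\tilde w_t-w_0\|\le2\gamma t(2M+\zeta_0)$ and $w_t,\tilde w_t\in\cW$ for all $t\le T$.

Put $\zeta'=\zeta_0+4\gamma L_F\omega$. Since $\|\nabla F(\tilde w_t)-\nabla F(w_t)\|\le2\gamma L_F\omega$, the sequence $\tilde w_t$ satisfies \eqref{eq:oracle}, and hence \eqref{eq:descent}, with $(\rho_0,\zeta')$ in place of $(\rho,\zeta)$. Average over $t<T$, and use $\|\nabla F(w_t)\|^2\le2\|\nabla F(\tilde w_t)\|^2+(\zeta')^2$. \qed

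\section{Why the Two Corrections Are Needed}\label{app:ex}

None of the proofs above depends on these examples.

\subsection{The term $1/N$ in $\epsilon_2$}

Take $d=m=1$, $\alpha=\beta=0$, $\delta=1$, $w_0=0$ and $\cW=[-n^2,n^2]$. Let a sample $z:\real\to[-1,1]$ be the linear interpolation of independent uniform signs placed at the integers. For $0<v\le1$, define $f$ by $f(0,z)=0$ and
\[
\partial_wf(w,z)=\frac v2\cos w+v\,z\Big(\frac w{4v}\Big).
\]
Then $F(w)=\frac v2\sin w$, and the assumptions hold with $\widehat L=L_F=1$ and $M=\Delta_F=v/2$. The error printed in \cite{ghosh} is $\Theta(v^2\log n/n)$. The required radius is $\mathcal O(n)$, uniformly in $v$.

Fix a large $n$ and let $v\to0$. With probability tending to one, each of $(-1,0)$ and $(0,1)$ contains a grid point where all $n$ signs are positive and one where all are negative. So the empirical derivative $F_1'$ has a zero in each interval. For $\gamma\le1$, the map $w\mapsto w-\gamma F_1'(w)$ is nondecreasing and fixes these zeros. The iterates therefore stay in $[-1,1]$, where $|F'|^2\ge v^2/16$. This exceeds the printed error by a factor of order $n/\log n$.

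\subsection{The dependence on $\delta$ with error feedback}

Take $d=2$, $f(w,z)=\sin w^{(1)}$, $w_0=0$ and $\sigma=1$. Let $\delta$ be small and rational, and let $\alpha=\beta=3\delta$. Define
\[
\cQ(x)=x-\frac{s\|x\|}{\sqrt2}\,(1,\xi),\qquad \xi=-1\text{ if }x^{(2)}\ge0,\quad \xi=1\text{ otherwise}.
\]
All honest workers have the same memory $e(t)$, whose second coordinate alternates in sign. So their common message has norm at least $\|e(t)\|/\sqrt2$. As long as $|w_t^{(1)}|\le\pi/4$, we have $\|e(t+1)\|\ge s(\|e(t)\|+\gamma/2)$. Hence the honest messages are longer than $\gamma/(3\delta)=\gamma/\alpha$ from some time $t_0$ on, where $t_0$ depends only on $\delta$.

The Byzantine workers send $0$ before $t_0$, and $-\gamma\frac{1-2\alpha}{\alpha}\nabla F(w_t)$ from $t_0$ on. They are then all kept, and
\[
w_{t+1}-w_t=\frac{1-2\alpha}{1-\alpha}\big(e(t+1)-e(t)\big)\qquad(t\ge t_0).
\]
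These steps telescope. For small $\gamma$, induction shows that all iterates stay within $\mathcal O_\delta(\gamma)\le\pi/4$ of the origin. So $\|\nabla F(w_t)\|^2\ge1/2$ for every $t$.

Now take $\gamma$ small, then $T$ large, then $\cW$ a large ball, and then $n$ large. The hypotheses of \cite[Theorem 3]{ghosh} hold, and its bound becomes $\mathcal O(\alpha^2/\delta)=\mathcal O(\delta)$. This is less than $1/2$ for small $\delta$.

\end{document}
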